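\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\ESM}{\mathrm{ESM}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multi-Sensor Degradation Detection: The Price of Unknown Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quickest detection of a degradation seen by $N$ Gaussian sensors. After the change-point, the mean of each sensor follows its own unknown nondecreasing path. The affected subset, the onset times, the rates and the shapes are all arbitrary. We construct one procedure with average run length at least $\gamma$ and compare its expected delay with that of an oracle who knows all the paths, but not which sensor carries which. Whenever the oracle's delay is at most $\sqrt\gamma$, ours exceeds it by at most one observation plus a fraction of order
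\[
\min\{(N/\log\gamma)^{2/3},\ (\log\log\gamma)^{-2}\}.
\]
A matching lower bound shows that this order is exact for every $N$. Thus first order optimality needs no degradation model, and it holds uniformly in the number of sensors. For a slope change in a fixed number of sensors, the procedure is within $1+o(1)$ observations of the best rule that knows everything except the change time.
\end{abstract}

\section{Introduction}

Engines, transformers and production lines are watched by many sensors, and their faults often develop slowly. Wear appears in a few readings first and in others later, and each reading drifts at its own pace. The direction of the drift is often known from physics, but its form rarely is. The operator wants an early alarm and few false ones.

For abrupt changes in an unknown subset of streams, Xie and Siegmund \cite{XS} introduced a mixture procedure, and Mei \cite{Mei} a sum of CUSUM statistics that tolerates staggered onsets. Second order optimality for a fixed number of streams is proved in \cite{FS}. Sharp delays for sparse shifts of a common size in many streams are found in \cite{Chan,GKX}. For gradual changes, first order optimality is known when the post-change path is specified \cite{YKP} or lies in a parametric family \cite{LTV}. Robust rules \cite{Hou} are optimal at a least favorable path, and predictive mixture and plug-in rules are studied in \cite{Pred}. Our starting point is the work of Cao, Xie and Gebraeel \cite{CXG}. They model degradation by straight lines that start simultaneously, guess the fraction $p_0$ of affected sensors, and establish first order optimality for fixed $N$. They leave delays across sensors to future work, and study an adaptive choice of $p_0$ by simulation.

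In this paper we ask how much delay is lost if all of these modelling choices are dropped and only monotonicity is kept. We determine the exact order of the loss. Under an average run length (ARL) constraint $\gamma$, the minimax relative excess in expected detection delay (EDD), beyond one observation, is of order
\begin{equation}\label{rho}
\rho(N,\gamma)=\min\Big\{\Big(\frac{N}{\log\gamma}\Big)^{2/3},\ \frac1{(\log\log\gamma)^2}\Big\},
\end{equation}
with absolute constants in both directions (Theorem \ref{main}). The loss grows with the network until $N\asymp\log\gamma/(\log\log\gamma)^3$, and then stops growing. In particular, it tends to zero however fast $N$ increases. To our knowledge, neither the rate nor the uniform first order optimality over monotone paths was known.

Several tools come from earlier work. The reduction to fixed windows and the geometric grid of windows follow Lai \cite{Lai95,Lai98}. The oracle that does not know the labels comes from compound decision theory \cite{HR,Wei}, and approximations of permutation mixtures related to Lemma \ref{pool} appear in \cite{HNW,LH}. Our handling of very strong signals uses the truncation and exceedance counts of sparse detection \cite{Ing,DJ}. The mutual information argument in the lower bound is in the spirit of \cite{YB}. The main new step is a quantization of monotone paths which, after a short extension in time, increases \emph{every} inner product between paths. Kahane's convexity inequality \cite{Kah} then shows that the quantized problem is no harder than the original one, whatever $N$ is.

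Section \ref{s:form} gives the model and Section \ref{s:proc} the procedures. Section \ref{s:prop} bounds their ARL and EDD, and Section \ref{s:opt} contains the lower bound and the main theorem. Section \ref{s:ex} gives examples, and Section \ref{s:disc} discusses unknown directions. The proofs are in the appendices.

\section{Assumptions and formulation}\label{s:form}

After standardization by the known pre-change means and variances, sensor $n\in\{1,\dots,N\}$ reports independent observations $y_{n,t}$, $t\ge1$, and the sensors are independent. We test
\begin{equation}
H_0:\ y_{n,t}\sim\mathcal N(0,1),\qquad H_1:\ y_{n,t}\sim\mathcal N(f_n(t-\kappa),1).
\end{equation}
The change-point $\kappa\ge0$ is unknown, and $f_n(j)=0$ for $j\le0$. We call $f=(f_1,\dots,f_N)$ a \emph{scenario}, and write $\PP_\infty$ and $\PP_\kappa^f$ for the two laws. We use two classes of scenarios:
\begin{itemize}
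\item $\cM$: every $f_n$ is nondecreasing. (A sensor known to drift downwards is multiplied by $-1$.)
\item $\cM_s^\pm$, $1\le s\le N$: every $f_n$ is nondecreasing or nonincreasing, and at most $s$ of them are nonzero.
\end{itemize}
A path may be zero, start late, jump or accelerate. The model of \cite{CXG} is $f_n(j)=c_n\max(j,0)$.

Let $C(\gamma)$ be the class of possibly randomized stopping times $T\ge1$ with $\E_\infty T\ge\gamma$. The delays of Pollak \cite{Pol} and Lorden \cite{Lor71} are
\[
\SM_f(T)=\sup_\kappa\E_\kappa^f\{T-\kappa\mid T>\kappa\},\qquad
\ESM_f(T)=\sup_\kappa\operatorname*{ess\,sup}\E_\kappa^f\{(T-\kappa)^+\mid\mathcal F_\kappa\},
\]
where $\mathcal F_\kappa$ is the history up to $\kappa$. They satisfy $\SM_f\le\ESM_f$. Write $\pi f$ for $f$ with its sensors permuted by $\pi$. Our two benchmarks are
\[
D^\circ(f)=\inf_{T\in C(\gamma)}\SM_f(T),\qquad
D(f)=\inf_{T\in C(\gamma)}\max_\pi\SM_{\pi f}(T).
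\]
The first belongs to an oracle who knows $f$. The second belongs to an oracle who knows $f$ up to the labels of the sensors. Clearly $1\le D^\circ(f)\le D(f)$.

\begin{remark}[Meaning of $D$]
Every rule in $C(\gamma)$ that treats the sensors symmetrically has delay at least $D(f)$, even if it is tuned with knowledge of $f$. The benchmark includes the cost of searching among the sensors, so the excess over it measures the cost of not knowing the paths.
\end{remark}

Throughout, $L=\log\gamma$, the constants $c,C,C_0,C_1$ are positive and absolute, and $\gamma\ge\gamma_0$ for a sufficiently large absolute constant $\gamma_0$. None of these depends on $N$ or $f$. Norms are Euclidean, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$. For an array $\theta$ with rows $\theta_1,\dots,\theta_N$, let $P_\theta=\mathcal N(\theta,I)$, and let $\bar P_\theta$ be the average of $P_{\pi\theta}$ over $\pi$. Its likelihood ratio against $P_0$ is
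\[
\Lambda_\theta(y)=\frac1{N!}\sum_\pi\exp\Big(\sum_n\ip{\theta_{\pi(n)}}{y_n}-\frac{|\theta|^2}2\Big).
\]

\section{Detection procedures}\label{s:proc}

Fix a tolerance $\varepsilon\in[L^{-2/3},1]$, and put $\delta=\varepsilon/100$ and $\lambda=1+\delta$. To compete with a rule that uses $d$ observations, we use $d+r_d$ of them, where $r_d=\lceil\varepsilon d\rceil$. Let $\mathcal K_d=\{v\in\mathbb R^d:0\le v_1\le\dots\le v_d\}$. For $v\in\mathcal K_d$, let $v^+$ be $v$ followed by $r_d$ copies of $v_d$. This is the smallest monotone continuation of $v$.

\begin{lemma}[Templates]\label{temp}
For each $d$ there is a set $\cP$ of unit vectors in $\mathbb R^{d+r_d}$, with nonnegative entries and pairwise inner products at least $\delta$, such that $\log|\cP|\le C_0\varepsilon^{-1/2}$. There is also a map $Q:\mathcal K_d\to\{0\}\cup\{\lambda^jp:j\in\mathbb Z,\ p\in\cP\}$ with $Q0=0$ such that, for all $v,w\in\mathcal K_d$ and $p\in\cP$,
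\begin{equation}\label{dom}
\ip{Qv}{Qw}\ge\lambda^2\ip vw,\qquad \ip{v^+}p\ge\lambda\ip{Qv}p .
\end{equation}
\end{lemma}

Let $\cD$ consist of the terms not exceeding $\gamma^{2/3}$ of the sequence that starts at $1$ and moves from $d$ to $d+r_d$. Then $|\cD|<L^2$, and
\[
\alpha_d:=L^2d/\gamma\in[e^{-L},e^{-L/4}]\qquad(d\in\cD).
\]
Given regions $R_d\subset\mathbb R^{N\times(d+r_d)}$, our procedures have the form
\begin{equation}\label{scan}
T=\inf\big\{t:\ (y_{n,i})_{n\le N,\ t-d-r_d<i\le t}\in R_d\ \text{ for some }d\in\cD\text{ with }r_d\mid t,\ t\ge d+r_d\big\}.
\end{equation}
Below, $y_n$ denotes the data of sensor $n$ in the window.

\medskip\noindent{\bf Filter procedure.} Given $s$, take
\[
\varepsilon=\varepsilon_F:=C_1\Big\{\Big(\frac sL\Big)^{2/3}+\frac{s\log(eN/s)}L\Big\},
\]
where $C_1\ge1$ is a large constant, and suppose $\varepsilon_F\le1$. Let $U_n=\max_{p\in\cP}|\ip{y_n}p|$ and $z_d=\bar\Phi^{-1}(\alpha_d)$. The procedure $T_F$ is (\ref{scan}) with
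\[
R_d=\Big\{\max_{|S|=s}\ \sum_{n\in S}U_n^2\ge(1+\delta/2)^2z_d^2\Big\}.
\]

\medskip\noindent{\bf Mixture procedure.} In a large network it is too costly to choose a template separately for each sensor. We search instead over how often each template occurs. Take
\[
\varepsilon=\varepsilon_M:=(10C_0/\log L)^2,\qquad\text{so that }|\cP|\le L^{1/10}.
\]
A \emph{configuration} is an array $q$ with $N$ rows in $\{0\}\cup\{\lambda^jp\}$. A region $R$ is \emph{increasing} if $y\in R$ and $\ip{y_n'-y_n}p\ge0$ for all $n$ and all $p\in\cP$ imply $y'\in R$. The next lemma says that a dictionary whose size is bounded independently of $N$ represents every configuration that simple screening misses.

\begin{lemma}[Dictionary]\label{dict}
There are an increasing region $R^0$ with $P_0(R^0)\le e^{-2L}$ and a set $\mathcal Q$ of at most $e^{\sqrt L}$ configurations such that every configuration $q$ satisfies at least one of the following:
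\begin{itemize}
\item[(i)] $P_{\lambda q}(R^0)\ge1-L^{-2}$;
\item[(ii)] $\bar P_q$ is within total variation distance $L^{-2}$ of $\bar P_{q^*}$ for some $q^*\in\mathcal Q$.
\end{itemize}
\end{lemma}

For $q^*\ne0$, the function $\Lambda_{q^*}$ is real analytic and nonconstant, so its null distribution has no atoms. Choose $b_{q^*}$ with $P_0(\Lambda_{q^*}>b_{q^*})=L^6\alpha_d^{1+\delta}$. The procedure $T_M$ is (\ref{scan}) with
\[
R_d=R^0\cup\bigcup_{q^*\in\mathcal Q\setminus\{0\}}\{\Lambda_{q^*}>b_{q^*}\}.
\]

\begin{remark}[Computation]
$T_F$ applies $\gamma^{o(1)}$ filters to each sensor and window, and adds the $s$ largest squared scores. $T_M$ depends only on $N$ and $\gamma$, but its likelihood ratios are permanents. It shows what is statistically attainable, and we do not claim that it is practical. No constants have been optimized.
\end{remark}

\section{Theoretical properties of the detection procedures}\label{s:prop}

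\noindent{\bf Average run length.} Both procedures meet the false alarm constraint.

\begin{theorem}[ARL]\label{arl}
$T_F$ and $T_M$ belong to $C(\gamma)$.
\end{theorem}

\noindent{\bf Expected detection delay.} We compare the distribution of the delay directly with that of an arbitrary competitor. No formula for the optimal delay is needed, and the paths may depend on $N$ and $\gamma$ in any way.

\begin{theorem}[EDD]\label{edd}
\mbox{}
\begin{itemize}
\item[(i)] If $f\in\cM_s^\pm$ and $D^\circ(f)\le\sqrt\gamma$, then $\ESM_f(T_F)\le(1+6\varepsilon_F)D^\circ(f)+1$.
\item[(ii)] If $f\in\cM$ and $D(f)\le\sqrt\gamma$, then $\ESM_f(T_M)\le(1+6\varepsilon_M)D(f)+1$.
\end{itemize}
\end{theorem}

The additive observation comes from rounding $\varepsilon d$ up to an integer.

\section{Optimality}\label{s:opt}

\noindent{\bf Optimality criterion.} We define the price of unknown paths by
\[
\mathcal R(N,\gamma)=\inf_{T\in C(\gamma)}\ \sup_{f\in\cM:\ D(f)\le\sqrt\gamma}\ \frac{\SM_f(T)-1-D(f)}{D(f)} .
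\]
The following bound applies to every procedure.

\begin{theorem}[Lower bound]\label{low}
For every $N\ge1$ and $T\in C(\gamma)$, there are $f\in\cM$ and a permutation invariant $T'\in C(\gamma)$ such that $\ESM_f(T')\le2L^2$ and
\[
\SM_f(T)\ge\{1+c\rho(N,\gamma)\}\,\ESM_f(T')+1 .
\]
\end{theorem}

\begin{theorem}[The price of unknown paths]\label{main}
For all $N\ge1$ and $\gamma\ge\gamma_0$,
\[
c\,\rho(N,\gamma)\le\mathcal R(N,\gamma)\le C\rho(N,\gamma).
\]
The order is attained by $T_F$ with $s=N$ if $N\le L/(\log L)^3$, and by $T_M$ otherwise. The result also holds with $\ESM$ in place of $\SM$ throughout. If $N\le L/(\log L)^3$, it also holds with $D^\circ$ in place of $D$.
\end{theorem}

\begin{remark}[Where the rate comes from]
Heuristically, a monotone path of energy $M$ has about $\exp(M^{1/3})$ distinguishable variants. Learning which one is present wastes a fraction $M^{-2/3}$ of its information. If $N$ sensors share the required information $L$, then $M\asymp L/N$, which gives the first term of (\ref{rho}). Once $M^{1/3}$ is below a small multiple of $\log L$, there are far fewer than $L$ variants, and their frequencies can be learned across sensors at little cost. The worst energy is then $M\asymp(\log L)^3$, which gives the second term.
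\end{remark}

\section{Examples}\label{s:ex}

\noindent{\bf Slope changes and staggered onsets.} Fix $N$ and $f\in\cM_N^\pm$. Suppose one sensor satisfies $|f_n(j)|\ge c'j^a$ for large $j$, with $c'>0$ and $a\ge0$. Its energy reaches $16L$ within $d=O(L^{1/(2a+1)})$ steps. Its matched filter of length $d$, normalized and with threshold $2\sqrt L$, has level at most $e^{-2L}$ and power at least $1/2$ in every post-change window. Hence $D^\circ(f)\le2d$, and Theorem \ref{edd}(i) with $s=N$ gives
\[
\ESM_f(T_F)\le D^\circ(f)+1+O\big(L^{1/(2a+1)-2/3}\big).
\]
The last term vanishes when $a>1/4$. For the model of \cite{CXG} it is $O(L^{-1/3})$, with any signs of the slopes, and also with different onset times. So a rule that is never told that the paths are straight lines loses at most $1+o(1)$ observations to the fully informed optimum.

\medskip\noindent{\bf Large networks.} In the regime $\log\gamma\sim N^\zeta$, $0<\zeta<1$, of \cite{Chan}, Theorem \ref{main} gives a price of exact order $(\log N)^{-2}$. This covers all sparsity levels, unequal rates and propagation patterns at once. The mixture GLR rule of \cite{CXG} and its empirical Bayes variant are permutation invariant. In the range of Theorem \ref{edd}(ii), no choice of $p_0$, of its prior or of the window can therefore improve on $T_M$ by more than a factor $1+6\varepsilon_M$ and one observation.

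\section{Discussion: unknown directions}\label{s:disc}

$T_F$ does not need the directions of drift, whereas $T_M$ does. This assumption cannot be removed from Theorem \ref{main}. Rising and falling paths can nearly cancel, leaving a rough average signal that only an oracle can exploit.

\begin{proposition}\label{sign}
Fix $\gamma\ge\gamma_0$, and let $N$ be even and sufficiently large. For every $T\in C(\gamma)$ there is $f\in\cM_N^\pm$ with $D(f)\le L^4+2$ and $\SM_f(T)\ge\gamma/(40L^2)$.
\end{proposition}

We do not know whether (\ref{rho}) remains the right order when the oracle is also denied the signs. The sharp constants in Theorem \ref{main} and an efficient version of $T_M$ are also open.

\appendix
\section{Auxiliary lemmas}

If $P$ is a mixture of laws $P_\theta$, and $\theta,\theta'$ are independent draws from the mixing law, then the Cauchy--Schwarz inequality gives, for every randomized test $\varphi$,
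\begin{equation}\label{cs}
(\E_P\varphi)^2\le\E_{P_0}\varphi\cdot\E e^{\ip\theta{\theta'}}.
\end{equation}

\begin{lemma}\label{kap}
Let $T\in C(\gamma)$, and let $\mathcal H$ be a set of fewer than $L^2$ positive integers. There is $\kappa$ with $\PP_\infty(T>\kappa)>0$ and $\PP_\infty(T\le\kappa+d\mid T>\kappa)\le L^2d/\gamma$ for all $d\in\mathcal H$.
\end{lemma}
\begin{proof}
Otherwise $\PP_\infty(T>\kappa)\le\sum_{d\in\mathcal H}\frac\gamma{L^2d}\PP_\infty(\kappa<T\le\kappa+d)$ for every $\kappa\ge0$. Summing over $\kappa$ gives $\E_\infty T\le|\mathcal H|\gamma/L^2<\gamma$.
\end{proof}

Whenever we use this lemma, we condition on $T>\kappa$ and write $\tau=T-\kappa$. The history $\mathcal F_\kappa$ has the same law under all hypotheses and is independent of later data. Hence $\{\tau\le d\}$ is a randomized test of level $L^2d/\gamma$ based on the next $d$ observations.

\begin{lemma}\label{count}
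Let $S$ be a sum of $N$ independent indicators, let $V\ge\max(1,N\zeta_0)$, and let $B=\{S-N\zeta_0\ge L^2\sqrt V\}$.
\begin{itemize}
\item[(i)] If all success probabilities equal $\zeta_0$, then $\PP(B)\le e^{-L^2}$.
\item[(ii)] If all are at least $\zeta_0$, and $n$ of them are at least $\zeta_1\ge2\zeta_0$, where $n\zeta_1\ge L^3\sqrt V/2$, then $\PP(B)\ge1-L^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from Bernstein's inequality. In (ii) we may lower the probabilities to the stated bounds. With $m=n\zeta_1$, we have $\E S-N\zeta_0\ge m/2$, $\operatorname{Var}S\le V+m$ and $L^2\sqrt V\le m/4$. Chebyshev's inequality gives $\PP(B^c)\le16(V+m)/m^2\le L^{-2}$.
\end{proof}

\begin{lemma}\label{over}
Let $\sigma,\sigma'$ be independent uniform injections of $\{1,\dots,n\}$ into a set of size $m>n$, and let $w_{ab}\ge0$. Then
\[
\E\prod_{a,b}\big(1+w_{ab}\mathbf 1\{\sigma(a)=\sigma'(b)\}\big)\le\exp\Big(\frac{\sum_{a,b}w_{ab}}{m-n}\Big).
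\]
\end{lemma}
\begin{proof}
Expand the product. Any $t$ distinct coincidences have joint probability either $0$ or $1/\{m(m-1)\cdots(m-t+1)\}$ with $t\le n$. This is at most $(m-n)^{-t}$.
\end{proof}

\begin{lemma}\label{pool}
If the rows $h_1,\dots,h_m$ of $h$ sum to zero and $W=\sum_i|h_i|^2e^{|h_i|^2}$, then
\[
\KL(\bar P_h\|P_0)\le(1+\log m)W/m+W^2/(2m).
\]
\end{lemma}
\begin{proof}
The matrix $g_{ij}=e^{\ip{h_i}{h_j}}-1$ is positive semidefinite. Let $g_{\rm d},g_{\rm o},g_{\rm a}$ be the averages of its diagonal entries, its off-diagonal entries and all its entries. Then $0\le g_{\rm a}\le g_{\rm d}$, and so $g_{\rm o}\le g_{\rm a}$.

Apply the chain rule over sensors. By convexity, revealing the rows assigned to earlier sensors can only increase each term. When $k$ rows remain, they form a uniform $k$-subset $I$, and the next observation has $\chi^2$-divergence $k^{-2}\sum_{i,j\in I}g_{ij}$ from the null. This bounds its KL divergence, and has mean $g_{\rm d}/k+(1-1/k)g_{\rm o}\le g_{\rm d}/k+g_{\rm a}$. Now $g_{\rm d}\le W/m$. Since $\sum h_i=0$ and $e^x-1-x\le x^2e^{|x|}/2$, also $g_{\rm a}\le W^2/(2m^2)$. Sum over $k\le m$.
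\end{proof}

\section{Proofs of Lemmas \ref{temp} and \ref{dict}}

\begin{proof}[Proof of Lemma \ref{temp}]
By Bronshtein's theorem \cite{Bro}, the convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be covered by $\exp(C\delta^{-1/2})$ uniform balls of radius $\delta/2$. For $v\in\mathcal K_d$ with $v_d=1$, the linear interpolation of $k/d\mapsto-d^{-1}\sum_{i>k}v_i$ is such a function. Choose one such vector from each ball that contains one. Every such $v$ then has a representative $\hat v$ with $|\sum_{i>k}(v_i-\hat v_i)|\le\delta d$ for all $k$. Summation by parts gives
\begin{equation}\label{abel}
|\ip{v-\hat v}g|\le\delta d\,g_d\qquad(g\in\mathcal K_d).
\end{equation}
Write $r=r_d$, so that $r/4\ge25\delta d$. Let $\tilde v$ be $\hat v$ followed by $r$ entries equal to $1/2$, and let $\cP$ consist of the vectors $\tilde v/|\tilde v|$. Their inner products are at least $(r/4)/(d+r/4)\ge\varepsilon/5\ge\delta$. For $h>0$, set $Q(hv)=\tilde h\tilde v$, where $\tilde h\in(h/\lambda,h]$ makes the norm a power of $\lambda$.

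Suppose $v_d=w_d=1$. By (\ref{abel}) and $\ip vw\le d$,
\[
\ip{\tilde v}{\tilde w}\ge\ip vw-2\delta d+r/4\ge(1+23\delta)\ip vw\ge\lambda^4\ip vw .
\]
Similarly, since $\ip{\hat v}{\hat w}\le d$,
\[
\ip{v^+}{\tilde w}\ge\ip{\hat v}{\hat w}-\delta d+r/2\ge\lambda\big(\ip{\hat v}{\hat w}+r/4\big)=\lambda\ip{\tilde v}{\tilde w}.
\]
Together with $h/\lambda<\tilde h\le h$, these inequalities give (\ref{dom}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{dict}]
Put $A=L^{1/10}$. A \emph{type} is a vector $\mu p$, with $\mu$ a power of $\lambda$ and $p\in\cP$. Since $|\cP|\le A$ and $\delta\asymp(\log L)^{-2}$, at most $L^{1/4}$ types have $e^{-6A}\le\mu\le e^{6A}$.

\smallskip\noindent\emph{Step 1: the screening region.} For each type with $\mu^2>A$, define
\[
x=\min(2\mu,\sqrt{2\log N}),\quad V=Ne^{-x^2/2}\ge1,\quad u=\delta\mu/2,\quad\zeta_0=\bar\Phi(x+u).
\]
Then $u^2\ge L^{1/11}$ and $N\zeta_0\le Ve^{-u^2/2}$. Let $S=\#\{i:\ip{y_i}p>x+u\}$. The test for this type rejects when $S-N\zeta_0\ge L^2\sqrt V$ if $\mu\le L$, and when $S-N\zeta_0\ge\sqrt V/2$ if $\mu>L$.

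Fix $p_*\in\cP$. Let $R^0$ be the union of these rejection regions and $\{\sum_i\ip{y_i}{p_*}>3\sqrt{NL}\}$. It is increasing. Lemma \ref{count}(i) for $\mu\le L$ and Chebyshev's inequality for $\mu>L$ give
\[
P_0(R^0)\le e^{-9L/2}+L^{1/4}e^{-L^2}+4A\sum_{j:\lambda^j>L}e^{-\delta^2\lambda^{2j}/8}\le e^{-2L}.
\]

\smallskip\noindent\emph{Step 2: configurations that fail (i).} Fix such a $q$. Under $P_{\lambda q}$, the sum statistic has mean at least $\delta\sum_i|q_i|$ and variance $N$. Hence
\begin{equation}\label{l1}
\textstyle\sum_i|q_i|\le L\sqrt N .
\end{equation}
Call a type that occurs $n\ge1$ times in $q$ \emph{heavy} if $\mu^2>A$ and either $n>L^3$ or $\mu>L$. We claim that every heavy type satisfies
\begin{equation}\label{xi}
x>\mu\qquad\text{and}\qquad\xi:=nV^{-1/2}e^{-(x-\mu)^2/2}\le e^{-u^2/24}.
\end{equation}
Under $P_{\lambda q}$, all indicators in $S$ have probability at least $\zeta_0$. Those of the given type have probability $\zeta_1=\bar\Phi(x-\mu-u)$. We have $\zeta_1\ge2\zeta_0$: if $x-\mu-u\ge0$, then $\zeta_0\le e^{-\mu^2/2}\zeta_1$, and otherwise $\zeta_1\ge1/2$ and $\zeta_0\le e^{-u^2/2}$.

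Suppose $x-\mu<u/2$. Then $x\ne2\mu$, so $V=1$. Also $\zeta_1\ge\Phi(u/2)\ge1-L^{-2}$. If $n>L^3$, Lemma \ref{count}(ii) gives (i). If $\mu>L$, one exceedance triggers the test, and (i) holds again. Therefore $x-\mu\ge u/2$. With $\phi$ the normal density,
\[
\zeta_1\ge\bar\Phi(x-\mu-u/2)\ge\phi(x-\mu-u/4)\ge e^{-(x-\mu)^2/2+u^2/12}.
\]
If $\xi>e^{-u^2/24}$, then $n\zeta_1\ge e^{u^2/24}\sqrt V\ge L^3\sqrt V$, and Lemma \ref{count}(ii) once more gives (i). This proves (\ref{xi}).

We now modify $q$ so that $\bar P_q$ moves by at most $3L^{-3}$ in total variation, and so that at most $e^{\sqrt L}$ outcomes are possible up to the order of rows. Choosing one original configuration for each outcome then defines $\mathcal Q$ and proves the lemma.

\smallskip\noindent\emph{Step 3: $N\le e^{10A}$.} Replace each row of norm less than $e^{-6A}$ by zero. The mean array moves by at most $e^{-A}$, which bounds the change in total variation. By (\ref{l1}), all rows have norm at most $e^{6A}$. There are at most $(N+1)^{L^{1/4}}\le e^{\sqrt L}$ outcomes.

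\smallskip\noindent\emph{Step 4: $N>e^{10A}$.} We make three modifications.

\emph{(a) Pooling.} Let $\nu=\lceil e^{-3A}\sqrt N\rceil$. For each type with $e^{-3A}\le\mu\le\sqrt A$, keep the largest possible multiple of $\nu$ copies and put the remaining copies in a pool. Also put in the pool all rows of norm less than $e^{-3A}$, including zero rows. By (\ref{l1}), at most $Le^{3A}\sqrt N\le N/2$ rows are outside the pool.

Let the pooled rows be $v_1,\dots,v_m$, with average $\bar v$. By (\ref{l1}),
\[
\textstyle\sum_i|v_i-\bar v|^2\le\sum_i|v_i|^2\le(L+AL^{1/4})e^{-3A}\sqrt N\le2Le^{-3A}\sqrt N .
\]
Also $|v_i-\bar v|^2\le2A$, since $\ip{v_i}{\bar v}\ge0$. Replace every pooled row by $\bar v$. Condition on the positions of the other rows and subtract $\bar v$. Lemma \ref{pool} applies with $W\le2Le^{-A}\sqrt N$ and $N/2\le m\le N$. By Pinsker's inequality the change is at most $L^{-3}$. We can write $\bar v=\sum_pb_pp$ with $b_p\ge0$ and $\sum_pb_p\le2L/\sqrt N$.

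\emph{(b) Removing heavy types.} Replace the heavy types by $\bar v$, one type at a time. Since $\ip p{\bar v}\ge\delta|\bar v|$ and $|\bar v|\le1\le2\delta\mu$, we have $|\mu p-\bar v|\le\mu$. Condition on the positions of all rows other than this type and the copies of $\bar v$, and subtract $\bar v$. It remains to compare the null with $n$ equal signals placed at random among $n+m'$ sensors, where $m'\ge N/2$. Shrinking the data and adding independent noise preserves the null and shrinks the signals. So we may assume that their norm is exactly $\mu$, and project on their direction.

The likelihood ratio is the average, over $n$-subsets, of the products of $e^{\mu y_i-\mu^2/2}$. If $x=2\mu$, leave these factors unchanged. Each has null second moment $w=e^{\mu^2}$. If $x<2\mu$, multiply each by $\mathbf 1\{y_i\le x\}$. This loses mass at most $n\bar\Phi(x-\mu)\le\xi$, and the second moment becomes
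\[
w=e^{\mu^2}\Phi(x-2\mu)\le Ne^{-(x-\mu)^2}.
\]
In both cases $n^2w/N\le\xi^2$. By Lemma \ref{over}, the resulting ratio $\tilde\Lambda$ has $\E\tilde\Lambda^2\le e^{2\xi^2}$ under the null, while $\E\tilde\Lambda\ge1-\xi$. Hence the total variation distance is at most $\xi+(e^{2\xi^2}-1+2\xi)^{1/2}\le2\sqrt\xi$. By (\ref{xi}), the sum over heavy types is at most
\[
2A\sum_{j:\lambda^{2j}>A}e^{-\delta^2\lambda^{2j}/192}\le L^{-3}.
\]

\emph{(c) Rounding.} Round each $b_p$ down to a multiple of $L^{-4}/\sqrt N$. The mean array moves by at most $AL^{-4}\le L^{-3}$.

The outcome is determined by the rounded $b_p$ and the retained counts of types with $e^{-3A}\le\mu\le L$. For $\mu^2\le A$, the count is $\nu$ times an integer not exceeding $Le^{6A}$. For $\mu^2>A$, it is at most $L^3$. So there are at most $(Le^{6A}+1)^{L^{1/4}}(2L^5+1)^A\le e^{\sqrt L}$ outcomes.
\end{proof}

\section{Proofs of Theorems \ref{arl} and \ref{edd}}

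\begin{proof}[Proof of Theorem \ref{arl}]
We first show that $P_0(R_d)\le L^{-6}\alpha_d$. For $T_M$,
\[
P_0(R_d)\le e^{-2L}+e^{\sqrt L}L^6\alpha_de^{-\delta L/4}\le L^{-6}\alpha_d .
\]
For $T_F$, take a $\delta/2$-net of the unit sphere in $\mathbb R^s$ with at most $(5/\delta)^s$ points. On $R_d$ there are a set $S$, templates $p_n$ and a net point $a$ such that
\[
\textstyle\sum_{n\in S}a_n\ip{y_n}{p_n}\ge(1-\delta^2/8)(1+\delta/2)z_d\ge(1+\delta/4)z_d .
\]
For fixed choices, the left side is standard normal. Since $\bar\Phi(z+t)\le e^{-zt}\bar\Phi(z)$ and $z_d^2\ge L/4$,
\[
P_0(R_d)\le\alpha_d\exp\{s\log(eN/s)+Cs\varepsilon^{-1/2}-\varepsilon L/1600\}.
\]
The choice of $\varepsilon_F$ gives $\varepsilon L\ge\max\{C_1s\log(eN/s),\ C_1^{3/2}s\varepsilon^{-1/2},\ L^{1/3}\}$. The bound follows for large $C_1$.

By time $t$, window $d$ has been tested at most $t/(\varepsilon d)$ times. Thus $\PP_\infty(T\le t)\le t|\cD|/(\varepsilon L^4\gamma)\le t/(L\gamma)$. Taking $t=\lceil2\gamma\rceil$ gives $\E_\infty T\ge\gamma$.
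\end{proof}

Let $\beta_\alpha(\theta)$ be the largest power against $\bar P_\theta$ of a level $\alpha$ test of $P_0$.

\begin{lemma}\label{comp}
\mbox{}
\begin{itemize}
\item[(i)] If $\ip{q_n}{q_m}\ge\ip{\theta_n}{\theta_m}$ for all $n,m$, then $\beta_\alpha(q)\ge\beta_\alpha(\theta)$. The rows of $q$ and $\theta$ may have different lengths.
\item[(ii)] If $\alpha'=L^6\alpha^{1+\delta}\le1$, then $\beta_{\alpha'}(\lambda\theta)\ge\beta_\alpha(\theta)-L^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Kahane's inequality \cite{Kah} states the following. Let $G,G'$ be centered Gaussian vectors with $\E G_iG_j\le\E G'_iG'_j$ for all $i,j$. If $w_i\ge0$ and $F$ is convex with at most polynomial growth, then
\[
\textstyle\E F\big(\sum_iw_ie^{G_i-\E G_i^2/2}\big)\le\E F\big(\sum_iw_ie^{G'_i-\E (G'_i)^2/2}\big).
\]
Apply it to $G_\pi=\sum_n\ip{\theta_{\pi(n)}}{y_n}$ under $P_0$, whose covariance is $\sum_n\ip{\theta_{\pi(n)}}{\theta_{\pi'(n)}}$, and to the same vector for $q$. It gives $\E_{P_0}(\Lambda_\theta-b)^+\le\E_{P_0}(\Lambda_q-b)^+$ for all $b$. By the Neyman--Pearson lemma, $\beta_\alpha(\theta)=\inf_{b\ge0}\{b\alpha+\E_{P_0}(\Lambda_\theta-b)^+\}$, and (i) follows.

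(ii) Let $\varphi$ be the optimal level $\alpha$ test against $\bar P_\theta$. Put $\psi(y)=\E\varphi(y/\lambda+\sqrt{1-\lambda^{-2}}\,Z)$ with $Z\sim P_0$. Then $\E_{\bar P_{\lambda\theta}}\psi=\beta_\alpha(\theta)$, so $B=\{\psi\ge L^{-2}\}$ has power at least $\beta_\alpha(\theta)-L^{-2}$. Nelson's hypercontractive inequality \cite{Nel} states that $\|\psi\|_{1+\lambda^2}\le\|\varphi\|_2$, with norms under $P_0$. By Markov's inequality, $P_0(B)\le L^{2(1+\lambda^2)}\alpha^{(1+\lambda^2)/2}\le\alpha'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{edd}]
\emph{Step 1: power in one window.} Fix $d\in\cD$, and let $\theta_n=(f_n(1),\dots,f_n(d))$. Put $\beta(d)=\Phi(|\theta|-z_d)$ in case (i), and $\beta(d)=\beta_{\alpha_d}(\theta)$ in case (ii). These are the largest level $\alpha_d$ powers against $P_\theta$ and $\bar P_\theta$, respectively. We claim that if $\vartheta$ is the mean array in any window of length $d+r_d$ lying after the change, then
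\begin{equation}\label{pow}
P_\vartheta(R_d)\ge\beta(d)-1/L .
\end{equation}

In case (i), $R_d$ is invariant under sign changes of rows, so we may assume that all paths are nondecreasing. In both cases $\vartheta_n\ge\theta_n^+$ entrywise. Put $q_n=Q\theta_n$. By (\ref{dom}),
\begin{equation}\label{mean}
\ip{\vartheta_n}p\ge\lambda\ip{q_n}p\ge\ip{q_n}p\qquad(n\le N,\ p\in\cP).
\end{equation}

Consider case (i). If $|\theta|<z_d/2$, then $\beta(d)\le1/L$ and (\ref{pow}) is trivial. Otherwise, $\ip yq/|q|$ has variance one and mean at least $\lambda|q|\ge\lambda|\theta|$. By Cauchy--Schwarz, its square is at most $\max_{|S|=s}\sum_{n\in S}U_n^2$. Hence $P_\vartheta(R_d)\ge\Phi(\lambda|\theta|-(1+\delta/2)z_d)\ge\beta(d)$.

Consider case (ii), and put $\eta=L^{-2}$ and $\alpha'=L^6\alpha_d^{1+\delta}\le\eta$. If $q$ satisfies Lemma \ref{dict}(i), then (\ref{mean}) gives $P_\vartheta(R^0)\ge1-\eta$. Otherwise take $q^*$ from Lemma \ref{dict}(ii). Let $B=\{\Lambda_{q^*}>b_{q^*}\}$, or $B=\emptyset$ if $q^*=0$. This region is increasing and permutation invariant, and $\bar P_{q^*}(B)\ge\beta_{\alpha'}(q^*)-\eta$. By (\ref{mean}), (\ref{dom}) and Lemma \ref{comp},
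\begin{align*}
P_\vartheta(B)\ge P_q(B)=\bar P_q(B)&\ge\beta_{\alpha'}(q^*)-2\eta\ge\beta_{\alpha'}(q)-3\eta\\
&\ge\beta_{\alpha'}(\lambda\theta)-3\eta\ge\beta(d)-4\eta .
\end{align*}
This proves (\ref{pow}).

\smallskip\noindent\emph{Step 2: comparison of delays.} Let $T'\in C(\gamma)$ be a competitor. Write $D'=\SM_f(T')$ in case (i), and $D'=\max_\pi\SM_{\pi f}(T')$ in case (ii). It suffices to consider $D'\le2\sqrt\gamma$. Apply Lemma \ref{kap} to $T'$ with $\mathcal H=\cD$. Let $\tau$ be the resulting delay, under $f$ in case (i) and under a uniformly permuted $f$ in case (ii). Then $\E\tau\le D'$, and $\PP(\tau\le d)\le\beta(d)$ for $d\in\cD$.

Now let the change occur at an arbitrary time $\kappa$. Let $\kappa+\sigma$ be the first time at which one of the tests in (\ref{scan}) rejects on a window lying after $\kappa$. Then $\sigma$ is independent of $\mathcal F_\kappa$, and $(T-\kappa)^+\le\sigma$. Put $a=1+5\varepsilon$ and $\tau'=\lceil(\sigma-1)/a\rceil$.

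For $1\le j\le\gamma^{2/3}/2$ there is $d\in\cD$ with $j\le d\le(1+\varepsilon)j$. Every stretch of $d+2r_d-1\le aj+1$ consecutive times contains a tested window of length $d+r_d$. By (\ref{pow}),
\[
\PP(\tau'\le j)\ge\PP(\tau\le j)-1/L .
\]
For $j_0=\lceil2D'\rceil\le3D'$ we have $\PP(\tau\le j_0)\ge1/2$. Applying (\ref{pow}) to disjoint stretches therefore gives $\PP(\tau'>2ij_0)\le(2/3)^i$ for all $i\ge1$. With $K=\lceil3\log L\rceil$, we have $2Kj_0\le\gamma^{2/3}/2$, and
\[
\E\tau'\le\E\tau+\frac{2Kj_0}L+2j_0\sum_{i\ge K}(2/3)^i\le\Big(1+\frac{C\log L}L\Big)D' .
\]
Since $\varepsilon\ge L^{-2/3}$, we obtain $\E\sigma\le a\E\tau'+1\le(1+6\varepsilon)D'+1$. Take the supremum over $\kappa$ and the infimum over $T'$.
\end{proof}

\section{Proofs for optimality}

\begin{proof}[Proof of Theorem \ref{low}]
\emph{A code of monotone paths.} Put $k_1=\lceil3000\log L\rceil$ and $m=\lceil L\rceil$. Let $k\ge k_1$ be an integer, to be chosen below, and put $\ell=2km$. For $\omega\in\{0,1\}^k$, let $\sqrt m\,g_\omega$ take the successive values
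\[
\omega_1,\ 1,\ 1+\omega_2,\ 2,\ \dots,\ k-1+\omega_k,\ k,
\]
each for $m$ steps, and then remain at $k$. Each $g_\omega$ is nondecreasing. Its energy $\sum_{j\le\ell}g_\omega(j)^2$ is an integer in $[k^3/3,2k^3]$. The squared distance between two such paths is the Hamming distance between their words.

A Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ words. Greedy selection thus gives at least $e^{k/8}$ words at mutual distance at least $k/4$. By the pigeonhole principle, $J=\lceil e^{k/100}\rceil$ of them have a common energy $M$. We call their paths \emph{code paths}. Up to time $j\ge\ell$, each has energy $M(j)=M+(j-\ell)k^2/m$, and two distinct ones have inner product at most $M(j)-k/8$.

\medskip\noindent\emph{Case 1: $\log N\le5k_1^3$.} Set
\[
s=\min\{N,\lfloor L/(4000k_1^3)\rfloor\},\qquad k=\lfloor(L/(4s))^{1/3}\rfloor\ge10k_1 .
\]
Then $sk^3\le L/4$, $\log N\le k^3/200$ and $sk/L\ge c\rho(N,\gamma)$. Let $\mathcal G$ be the set of scenarios in which exactly $s$ sensors follow code paths and the others are zero. Then
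\[
s\log(N/s)+sk/100\le\log|\mathcal G|\le L .
\]
After time $\ell$, the KL information per step is $\iota=sk^2/(2m)\in[1/L,1]$. Put $t_*=\ell+(L-sM/2)/\iota$. Note that $\iota\ell\le L/4$ and $sM\le L/2$.

\emph{The oracle.} Given $f\in\mathcal G$, let $Z_t$ be the likelihood ratio of the data up to $t$, averaged over permutations of $f$ and summed over change-points $0,\dots,t-1$. Let $T'=\inf\{t:Z_t\ge\gamma\}$. This Shiryaev--Roberts rule is permutation invariant. It lies in $C(\gamma)$ by optional stopping, since $Z_t-t$ is a $\PP_\infty$-martingale.

The true arrangement has weight at least $N^{-s}$. So the delay is at most the first $j\ge\ell$ at which the true log-likelihood ratio $X_j$ reaches $b=L+s\log N$. Here $X_\ell\sim\mathcal N(sM/2,sM)$, whence $\E(b-X_\ell)^+\le b-sM/2+1$. Later increments are i.i.d.\ $\mathcal N(\iota,2\iota)$. Lorden's inequality \cite{Lor70} bounds the mean overshoot by the ratio of their second moment to their mean, which is at most $3$. Wald's identity gives
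\[
\ESM_f(T')\le\bar D:=t_*+(s\log N+4)/\iota\le2L/\iota\le2L^2 .
\]

\emph{An arbitrary rule.} We may assume $\SM_f(T)\le3L^2$ for all $f\in\mathcal G$, since otherwise the theorem is proved. Apply Lemma \ref{kap} with the single window $H=\lceil L^4\rceil$, and put $\alpha=L^2H/\gamma$. Let $\tilde\tau=\min\{\max(\tau,\ell),H\}$. Let $\Pi_f$ and $\Pi_\infty$ be the conditional laws of the history up to $\kappa+\tilde\tau$, and let $\bar\Pi$ be the average of $\Pi_f$ over $\mathcal G$. By Wald's identity,
\[
\KL(\Pi_f\|\Pi_\infty)=sM/2+\iota(\E_f\tilde\tau-\ell)=L+\iota(\E_f\tilde\tau-t_*).
\]
The average of the left side equals $\KL(\bar\Pi\|\Pi_\infty)+I$, where $I$ is the mutual information between a uniform $f\in\mathcal G$ and the stopped history.

The event $\{\tau\le H\}$ has probability at most $\alpha$ under $\Pi_\infty$. By Markov's inequality, it has probability at least $1-3L^{-2}$ under $\bar\Pi$. Data processing gives
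\[
\KL(\bar\Pi\|\Pi_\infty)\ge(1-3L^{-2})\log(1/\alpha)-\log2\ge L-7\log L .
\]
The stopped history includes the first $\ell$ post-change observations. Decode each sensor from them as the nearest of the code paths and zero. The probability of any error is at most $sJe^{-k/32}+NJe^{-k^3/24}\le L^{-2}$. Fano's inequality gives $I\ge\log|\mathcal G|-1$. Hence some $f\in\mathcal G$ satisfies
\[
\iota(\E_f\tilde\tau-t_*)\ge s\log(N/s)+sk/100-7\log L-1 .
\]
Next, $\tilde\tau\le\tau+\ell\mathbf 1\{\tau<\ell\}$, and (\ref{cs}) gives $\iota\ell\,\Pi_f(\tau<\ell)\le L(\alpha e^{sM})^{1/2}\le1$. Since $s\le L$ and $k\ge10k_1$,
\[
\iota\{\SM_f(T)-\bar D\}\ge sk/100-s\log s-7\log L-6\ge sk/200 .
\]
Finally, $sk/(400\iota)=m/(200k)\ge1$ and $1/\iota\ge\bar D/(2L)$. Thus $\SM_f(T)\ge\{1+sk/(800L)\}\bar D+1$, as required.

\medskip\noindent\emph{Case 2: $\log N>5k_1^3$.} Set
\[
k=k_1,\qquad K=\lfloor\sqrt J\rfloor\ge e^{k/200}/2,\qquad n=\big\lceil(Ne^{-M}K^{-1/2})^{1/2}\big\rceil .
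\]
Then $Kn\le N/2$ and $K^{-1/2}\le n^2e^M/N\le4K^{-1/2}$. Draw a scenario as follows. Choose a uniform set $\Omega$ of $K$ code paths, and place $n$ copies of each on distinct random sensors. The other sensors are zero.

\emph{The oracle.} Given $\Omega$, at each time $t\ge\ell$ count the sensors whose last $\ell$ observations have inner product greater than $2M$ with the first $\ell$ values of some path in $\Omega$. The null probability of being counted is $\zeta_0\le Ke^{-2M}$. Put $V=NKe^{-2M}\ge1$. In any post-change window, monotonicity shows that each affected sensor is counted with probability at least $\zeta_1=\bar\Phi(\sqrt M)\ge e^{-M/2}/(5\sqrt M)\ge2\zeta_0$. Moreover,
\[
\frac{(Kn\zeta_1)^2}V\ge\frac{K}{25M}\cdot\frac{n^2e^M}N\ge\frac{\sqrt K}{50k^3}\ge L^6 .
\]
Let $T'$ stop when the count reaches $N\zeta_0+L^2\sqrt V$. It is permutation invariant, and it lies in $C(\gamma)$ by Lemma \ref{count}(i) and a union bound. Lemma \ref{count}(ii), applied to disjoint windows, gives $\ESM_f(T')\le\ell/(1-L^{-2})\le\ell+1\le2L^2$.

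\emph{An arbitrary rule.} Put $H=\ell+\lfloor m/(1000k)\rfloor$. Then $n^2e^{M(H)}/N\le4K^{-1/2}e^{k/1000}\le1$. Let $\theta,\theta'$ be the first $H$ values of two independent scenarios. Apply Lemma \ref{over} to the $Kn$ signals, taking as weights the exponentials of their inner products. This gives
\[
\E\{e^{\ip\theta{\theta'}}\mid\Omega,\Omega'\}\le\exp\{2|\Omega\cap\Omega'|+2K^2e^{-k/8}\}\le e^{2|\Omega\cap\Omega'|+2}.
\]
A second application gives $\E e^{2|\Omega\cap\Omega'|}\le\exp\{e^2K^2/(J-K)\}\le e^{15}$. By Lemma \ref{kap} and (\ref{cs}), the average probability of $\{\tau\le H\}$ is at most $(e^{17}L^2H/\gamma)^{1/2}\le1/H$. So some scenario has
\[
\SM_f(T)\ge H-1\ge\ell+\frac\ell{2000k^2}-2\ge\Big(1+\frac c{k^2}\Big)(\ell+1)+1 .
\]
Since $k^{-2}\ge c\rho(N,\gamma)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $N\le L/(\log L)^3$ and $s=N$, then $\varepsilon_F\le2C_1\rho(N,\gamma)\le1$. Otherwise $\varepsilon_M=100C_0^2\rho(N,\gamma)$. Theorems \ref{arl} and \ref{edd}, with $D^\circ\le D$, give the upper bound. In Theorem \ref{low}, invariance of $T'$ gives $D^\circ(f)\le D(f)\le\ESM_f(T')\le\sqrt\gamma$, and the lower bound follows. Both theorems bound the faster rule under $\ESM$ and the slower rule under $\SM$, so the stated variants follow as well.
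\end{proof}

\begin{proof}[Proof of Proposition \ref{sign}]
Let $k=\lceil L^4\rceil$, $a=4/(N\sqrt k)^{1/2}$ and $G(j)=\min(j,k+1)$ for $j\ge1$. Let $\omega\in\{\pm1\}^k$ be uniform, extended by zero after time $k$. Choose signs $\sigma_{2i-1}=-\sigma_{2i}$ independently and uniformly for $i\le N/2$. Then each $f_n=a(\sigma_nG+\omega/4)$ is monotone, and $\sum_nf_n=Na\omega/4$.

Given $\omega$, stop when $(Nk)^{-1/2}\sum_n\ip{y_n}\omega$, computed on the last $k$ observations, exceeds $L/2$, and stop at time $\lceil2\gamma\rceil$ at the latest. The statistic has variance one. Its mean is zero under the null, and is $k^{1/4}\ge L$ at time $\kappa+k$. Both error probabilities are at most $e^{-L^2/8}$. This invariant rule therefore lies in $C(\gamma)$ and has delay at most $k+1$.

Let $H=\lfloor\gamma/(16L^2)\rfloor$, and restrict all paths to the first $H$ times. For two independent scenarios,
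\[
\E e^{\ip\theta{\theta'}}=\cosh(Na^2/16)^k\cosh(2a^2|G|^2)^{N/2}\le\exp\Big(\frac12+\frac{256|G|^4}{Nk}\Big)\le e
\]
when $N$ is large. For any $T\in C(\gamma)$, Lemma \ref{kap} and (\ref{cs}) bound the average probability of $\{\tau\le H\}$ by $(e/16)^{1/2}<1/2$. Hence $\SM_f(T)\ge H/2\ge\gamma/(40L^2)$ for some $f$.
\end{proof}

\end{document}
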